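# Traps Disappear within a Constant Factor of the Minimal Control Time for Weakly Driven Random Quantum Systems with Curved Control Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the $N$-level Schrödinger equation with $m\ge 2$ measurable controls, whose constraint sets are unions of spheres of radius $\rho$. The drift is nonresonant, the couplings are bounded i.i.d. vectors with a symmetric density, and the control amplitude is below an explicit threshold. With probability tending to one as $N\to\infty$, every weak local minimizer of the state transfer error is global, for all targets, once the horizon exceeds $C/\rho$. Under a moment condition on the couplings, the same holds for the gate error beyond $C\sqrt N/\rho$. The constant $C$ does not depend on $N$. For controls in a ball, both horizons are within a constant factor of the time needed merely to reach all targets.

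**Résumé**

Nous considérons un système quantique à $N$ niveaux, non résonant, à couplages aléatoires bornés, soumis à au moins deux contrôles de faible amplitude à valeurs dans une boule. Avec grande probabilité, tout minimum local faible de l'erreur de transfert est global dès que l'horizon dépasse un multiple, indépendant de $N$, du temps minimal de contrôlabilité. Il en va de même pour les portes unitaires, sous une condition de moment.

## 1 Introduction

We study the local minimizers of the problem

$$\text{Minimize } \varphi(g(T)), \tag{P}$$

where the absolutely continuous map $g\colon[0,T]\to SU(N)$ and the measurable map $u\colon[0,T]\to\mathbb R^m$ are subject to

$$\begin{cases} i\dot g(t)=\big(H_0+\sum_{a=1}^m u_a(t)H_a\big)g(t),\quad u(t)\in U(t)\quad\text{a.e.}\\ g(0)=I.\end{cases}\tag{1}$$

Here $H_0,\dots,H_m$ are traceless Hermitian matrices. We write $\mathcal U$ for the set of admissible controls and $g_u$ for the solution of (1). The two standard costs are the state transfer error and the gate error,

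$$\varphi_{\rm st}(g)=1-|\langle x_1,gx_0\rangle|^2,\qquad \varphi_{\rm gate}(g)=1-N^{-2}|\operatorname{tr}W^*g|^2,$$

with unit vectors $x_0,x_1\in\mathbb C^N$ and $W\in SU(N)$.

**Definition 1.1** *A control $\bar u\in\mathcal U$ is a* weak local minimizer *if it minimizes $\varphi(g_u(T))$ on an $L^\infty$-neighborhood of $\bar u$ in $\mathcal U$. It is a* trap *if, in addition, it is not a global minimizer.*

Hoehener [9] showed that the curvature of $\partial U(t)$ can make a merely measurable extremal a weak local minimizer, even when the Hamiltonian is affine in the control. Such a certificate is local, so one wants to know when it can be issued to a control that is not globally optimal. His curvature term is an integral in time, while the other terms of the second variation can grow quadratically with the horizon. We determine the order of the horizon at which they win.

The absence of traps in quantum control was asserted in [15], by an argument that needs the endpoint map to be a submersion. It is proved for unconstrained two-level systems in [13]. Second-order traps and true traps appear in [14] and [8], and traps caused by amplitude bounds in [18]. A genericity argument was proposed in [16] and refuted in [17]. The latter paper ends by asking, in a model with decay, whether given resources and a given time $T$ suffice for a trap-free landscape. Numerical work suggests that optimization is difficult near the minimal control time [7], [11]. Estimates of that time are the subject of [1] and [6].

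We answer the quantitative question for closed, weakly driven systems with random couplings: a fixed multiple of the minimal control time suffices, whatever the dimension. The statement is simultaneous for all targets and all measurable controls, singular ones included. Strong fields, sparse couplings and scalar controls are not covered.

The proof takes a trace of the second variation, as in Myers' theorem [12]. The main estimate, Lemma 5.2, shows that the quantity playing the role of the Ricci curvature is at least of order $N$ along every control. We also use averaging over the drift as in [1], the matrix Prüfer angle [3], [4], and the second-order open mapping theorem of [2].

## 2 Notations and assumptions

For matrices and operators, $|\cdot|$ is the Hilbert–Schmidt norm and $\|\cdot\|$ the operator norm. The norm of $L^2(0,T)$ is $\|\cdot\|_2$. Let $\mathfrak h$ be the space of traceless Hermitian matrices, with $\langle X,Y\rangle=\operatorname{tr}XY$. For Hermitian $\lambda$ and a path $y$ in $\mathfrak h$, set

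$$J_\lambda=i[\lambda,\cdot\,],\qquad \mathcal A_\lambda(y)=\int_0^T\langle\dot y,J_\lambda y\rangle\,dt .$$

The operator $J_\lambda$ is skew, and $\|J_\lambda\|=\lambda_{\max}-\lambda_{\min}$.

The standard basis vectors are $\delta_1,\dots,\delta_N$, and $\mathcal N$ is the set of $\nu\in\mathbb Z^N$ with $\sum\nu_j=0$ and $\sum|\nu_j|\le4$. For $b\in\mathbb C^m$ let

$$\sigma(b)=\min_{\vartheta\in\mathbb R}|\operatorname{Re}(e^{i\vartheta}b)|.$$

This is the smaller singular value of the matrix $(\operatorname{Re}b,\operatorname{Im}b)$. Hence $|b|^2-|n\cdot b|^2\ge\sigma(b)^2$ for every real unit vector $n$.

We fix $m\ge2$ and use the following assumptions.

**(A1)** $H_0=\operatorname{diag}(\omega_1,\dots,\omega_N)$, and $|(\nu-\nu')\cdot\omega|\ge\gamma>0$ for distinct $\nu,\nu'\in\mathcal N$.

**(A2)** The vectors $b_{jk}=((H_1)_{jk},\dots,(H_m)_{jk})$ vanish for $j=k$. For $j<k$ they are independent with a fixed law $\mathcal L$. This law is absolutely continuous, supported in the unit ball of $\mathbb C^m$, and invariant under $b\mapsto ib$ and $b\mapsto\bar b$.

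**(A3)** $U(\cdot)$ is measurable with nonempty closed images, and:

- (a) $U(t)\subset\bar B(0,\varepsilon)$, where $\varepsilon\le\gamma/(30N^2)$;
- (b) every point of $U(t)$ lies on a sphere of radius $\rho>0$ contained in $U(t)$.

**(A4)** $\int\sigma^{-s}\,d\mathcal L<\infty$ for some $s>4$.

Condition (A3)(b) holds for a sphere of radius $\rho$ and for every union of closed balls of radius $2\rho$. It therefore holds, for some $\rho$, for every compact domain with $C^2$ boundary, convex or not. Note that $\rho\le\varepsilon$.

Assumption (A4) is used only for gates. It holds whenever $\sigma$ is bounded below on the support of $\mathcal L$. It also holds for every bounded density if $m\ge6$, since a net of $O(1/t)$ angles $\vartheta$ gives $\mathcal L(\sigma\le t)=O(t^{m-1})$.

Positive constants $c,C,c_1,C_2,\beta$ depend only on $m$ and $\mathcal L$. The phrase *with high probability* refers to an event that depends only on the couplings and whose probability tends to one as $N\to\infty$. On this event the conclusions hold for all $H_0$ and $U$ satisfying (A1) and (A3).

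## 3 Main results

**Theorem 3.1** *Assume (A1)–(A3). There is a constant $C$ such that the following holds with high probability.*

1. *If $T\ge C/\rho$, then for every unit vector $x_0$ the map $u\mapsto g_u(T)x_0$ is open from $(\mathcal U,\|\cdot\|_\infty)$ to the unit sphere of $\mathbb C^N$. Every weak local minimizer of (P) with cost $\varphi_{\rm st}$ has error zero.*
2. *If (A4) holds and $T\ge C\sqrt N/\rho$, then $u\mapsto g_u(T)$ is open from $(\mathcal U,\|\cdot\|_\infty)$ to $SU(N)$. Every weak local minimizer of (P) with cost $\varphi_{\rm gate}$ has error zero.*

Take $U\equiv\bar B(0,\varepsilon)$ and either family of costs. The *minimal control time* $T_c$ is the infimum of the horizons at which error zero is attainable for all targets. Let $T_*$ be the infimum of the times beyond which, for all targets, every weak local minimizer has error zero.

**Theorem 3.2** *Assume (A1), (A2) and $\varepsilon\le\gamma/(30N^2)$, and let $C$ be as in Theorem 3.1. The following holds with high probability.*

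1. *For state transfer and, under (A4), for gates, we have respectively*
$$\frac1{2\varepsilon}\le T_c\le T_*\le\frac{2C}{\varepsilon},\qquad\qquad \frac{\sqrt N}{2\varepsilon}\le T_c\le T_*\le\frac{2C\sqrt N}{\varepsilon}.$$
*In both cases $T_*\le4C\,T_c$.*
2. *There is $c>0$ with the following property. If $\rho\le\varepsilon/8$ and $8C/\varepsilon\le T\le c/\rho$, then there are convex sets $U(t)$ satisfying (A3) and states $x_0,x_1$ for which (P) has a trap.*

**Remark 1** Part 2 shows that, for state transfer, the horizon is governed by the curvature $1/\rho$. Its sets $U(t)$ contain balls of radius $\varepsilon/4$, yet a sharp tip keeps a trap alive long after all targets have become reachable.

**Remark 2** Openness implies, for any cost, that the endpoint of a weak local minimizer is a local minimizer of that cost on the sphere or on $SU(N)$. Thus Theorem 3.1(1) also excludes traps for every observable $\langle gx_0,Ogx_0\rangle$. Local minimizers in $L^p$ are weak local minimizers, so they are covered as well.

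**Example 1** Let the $\omega_j$ be independent and uniform on $[0,1]$, with their mean subtracted. For $\nu\ne\nu'$ the variable $(\nu-\nu')\cdot\omega$ has density at most one, and $\#\mathcal N\le N^4$. So (A1) holds with $\gamma=N^{-9}$ with probability at least $1-1/N$. For the ball or the sphere of radius $\varepsilon=N^{-11}/30$, both horizons in Theorem 3.1 are polynomial in $N$.

## 4 The second variation

Fix $\bar u\in\mathcal U$ and write $\bar g=g_{\bar u}$. By measurable selection [5], there is a measurable unit vector $n(t)$ such that the sphere with center $\bar u(t)-\rho n(t)$ and radius $\rho$ lies in $U(t)$. Let $\mathcal V$ be the space of $v\in L^\infty([0,T];\mathbb R^m)$ with $v(t)\perp n(t)$. For small $v\in\mathcal V$, the control

$$u_v=\bar u+v-\big(\rho-\sqrt{\rho^2-|v|^2}\big)n$$

is admissible and depends smoothly on $v$. Put

$$X_t(v)=\bar g(t)^*\Big(\sum_a v_aH_a\Big)\bar g(t),\qquad y(t)=\int_0^tX_{t'}(v(t'))\,dt'.$$

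Then $|X_t(v)|\le N|v|$. The matrix $h=\bar g^{-1}g_u$ solves $\dot h=-iX_t(u-\bar u)h$. For $u=u_v$, the Magnus expansion gives $h(T)=e^{-i\Phi}$ with

$$\Phi=y(T)+\tfrac12Q(v)+O(\|v\|_\infty^3),\qquad Q(v)=\int_0^T\Big(i[y,\dot y]-\frac{|v|^2}{\rho}X_t(n)\Big)dt. \tag{2}$$

For Hermitian $\lambda$, define $q_\lambda(t)\in\mathbb R^m$ by $q_\lambda(t)\cdot v=\operatorname{tr}\lambda X_t(v)$. Then

$$\Omega_\lambda(v):=\operatorname{tr}\lambda Q(v)=\mathcal A_\lambda(y)-\frac1\rho\int_0^T(q_\lambda\cdot n)\,|v|^2dt. \tag{3}$$

Along an extremal, the last term is the curvature term of [9, Thm. 3.2] for a sphere of radius $\rho$.

We use the following result [2, Thm. 20.3]. *Let $F$ be a smooth map from an open subset of a Banach space to a finite-dimensional manifold, and let $dF(0)$ have corank $k$. Suppose that, for every nonzero covector $p$ annihilating the image of $dF(0)$, the form $p\,d^2F(0)$ is negative definite on a $k$-dimensional subspace of $\ker dF(0)$. Then $F$ maps every neighborhood of $0$ onto a neighborhood of $F(0)$.*

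The negative directions will come from the next lemma.

**Lemma 4.1** *Let $E,E'$ be Euclidean spaces and let $J$ be skew on $E$, with $\|J\|\le1$. Let $Z(t)\colon E'\to E$ be piecewise constant, with $\|Z(t)\|\le3$ and $|Z(t)^*JZ(t)|^2\ge R$. For every $a>0$ there is a subspace of $L^2([0,T];E')$ of dimension at least*

$$\frac{RT}{120\,a}-2\dim E$$

*on which the path $y(t)=\int_0^tZw$ satisfies $y(T)=0$ and $\int_0^T\langle\dot y,Jy\rangle\le-a\|w\|_2^2$.*

*Proof.* Write $J=KJ_0K$, where $K=(J^*J)^{1/4}$ and $J_0$ is an orthogonal complex structure on $\operatorname{Im}J$. Identify $\operatorname{Im}J$ with $\mathbb C^k$, so that $2k\le\dim E$. Put $Y=KZ$ and $G=YY^*$.

If $\Pi$ is the orthogonal projector onto a Lagrangian subspace, then $J_0=\Pi J_0+(I-\Pi)J_0\Pi$. Hence $\sqrt R\le|Y^*J_0Y|\le6|\Pi Y|$, that is,

$$\operatorname{tr}(\Pi G)\ge R/36. \tag{4}$$

For $\mu\in[-1/a,0]$ consider the boundary value problem

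$$\dot z=\mu J_0Gz,\qquad z(0),\,z(T)\in\mathbb R^k. \tag{5}$$

The flow carries $\mathbb R^k$ to a Lagrangian subspace $\Lambda(t,\mu)=V\mathbb R^k$, with $V$ unitary. The symmetric unitary matrix $S=VV^T$ depends only on $\Lambda$, and $\ker(S-I)$ is the complexification of $\Lambda\cap\mathbb R^k$. Differentiating the determinant of a basis of solutions gives

$$\partial_t\arg\det S=2\mu\operatorname{tr}(\Pi_\Lambda G).$$

We have $S=I$ when $t=0$ or $\mu=0$. By (4), $\arg\det S(T,\mu)$ decreases by at least $RT/(18a)$ as $\mu$ goes from $0$ to $-1/a$.

Let $\mathcal Z_0$ be the space of $z\in\mathbb R^k$ with $G(t)z=0$ a.e. These are constant solutions of (5) for all $\mu$. Choose a complement $\mathcal Z_\mu$ of $\mathcal Z_0$ in the solution space of (5). The matrix $S(T,\mu)$ fixes the complexification of $\mathcal Z_0$. On its orthogonal complement, the eigenvalue $1$ has multiplicity $\dim\mathcal Z_\mu$.

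Follow the at most $k$ eigenphases on that complement continuously, and count their passages through negative multiples of $2\pi$. We obtain finitely many $\mu\in[-1/a,0)$ with

$$\sum_\mu\dim\mathcal Z_\mu\ge\frac{RT}{36\pi a}-k.$$

For solutions $z,z'$ with parameters $\mu,\mu'$ we have $\frac d{dt}\langle z,J_0z'\rangle=(\mu-\mu')\langle Gz,z'\rangle$. The boundary terms vanish, so $Y^*z$ and $Y^*z'$ are orthogonal in $L^2$ when $\mu\ne\mu'$.

Given $z_\mu\in\mathcal Z_\mu$, put $w=\sum\mu Y^*z_\mu$ and $x=-J_0\sum z_\mu$. The map $(z_\mu)\mapsto w$ is injective, $\dot x=Yw$, and

$$\int_0^T\langle\dot x,J_0x\rangle=\sum\mu\|Y^*z_\mu\|_2^2\le-a\sum\mu^2\|Y^*z_\mu\|_2^2=-a\|w\|_2^2 .$$

Finally impose the $k$ conditions $x(0)=0$, which give $x=Ky$, and the $\dim E$ conditions $y(T)=0$. ∎

## 5 Estimates on one time window

We first specify the event on which we work. Let $\xi_1,\dots,\xi_N$ be auxiliary independent vectors with law $\mathcal L$, and put $\sigma_{jk}=\sigma(b_{jk})$.

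**Lemma 5.1** *With high probability, $\max\sigma_{jk}\ge\beta$ and, for all $j,l,j',l'$,*

$$\Big|\frac1N\sum_k b_{kj}\otimes\bar b_{kl}\otimes\bar b_{kj'}\otimes b_{kl'}-\mathbb E\,\xi_j\otimes\bar\xi_l\otimes\bar\xi_{j'}\otimes\xi_{l'}\Big|\le N^{-1/4}. \tag{6}$$

*Under (A4) we also have, with high probability,*

$$\sum_{j\ne k}\sigma_{jk}^{-s}\le CN^2,\qquad\max_j\sum_{k\ne j:\ \sigma_{jk}^{-s}\le N}\sigma_{jk}^{-4}\le CN. \tag{7}$$

*Proof.* The first claim holds because $\sigma>0$ almost surely. In (6), the terms with $k\notin\{j,l,j',l'\}$ are bounded and independent, with the indicated mean. Hoeffding's inequality and a union bound apply.

The first part of (7) is the law of large numbers. In the second, for fixed $j$, the terms $\zeta_k$ are independent, lie in $[0,K]$ with $K=N^{4/s}$, and have mean at most some constant $C'$. Since $\mathbb Ee^{\zeta_k/K}\le1+2C'/K$, their sum exceeds $(2C'+1)N$ with probability at most $e^{-N/K}$. A union bound over $j$ concludes. ∎

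From now on these properties hold, $N$ is large and $T\ge1/\varepsilon$. Split $[0,T]$ into windows of equal length $\tau\in[2\pi/\gamma,4\pi/\gamma]$. By (A3)(a),

$$2N^2\varepsilon\tau\le1. \tag{8}$$

On a window $I=[t_0,t_0+\tau]$ put $z_j(t)=e^{i\omega_j(t-t_0)}$ and $z^\nu=\prod z_j^{\nu_j}$. The Montgomery–Vaughan inequality [10] states that $\int_I|\sum a_re^{i\theta_rt}|^2\le(\tau+2\pi/\gamma)\sum|a_r|^2$ for $\gamma$-separated real frequencies $\theta_r$. Together with its dual, it gives

$$\frac1\tau\int_I\Big|\sum_{\nu\in\mathcal N}a_\nu z^\nu\Big|^2\le2\sum_\nu|a_\nu|^2,\qquad \sum_{\nu\in\mathcal N}\Big|\frac1\tau\int_Ifz^\nu\Big|^2\le\frac2\tau\int_I|f|^2. \tag{9}$$

Let $X^0_t(v)$ be the matrix with entries $(v\cdot b_{jk})z_j\bar z_k$. On $I$ we have $\bar g(t)=e^{-iH_0(t-t_0)}V(t)\bar g(t_0)$, where $V(t)$ is unitary and within $N\varepsilon\tau$ of the identity in operator norm. So (8) yields

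$$|\bar g(t_0)X_t(v)\bar g(t_0)^*-X_t^0(v)|\le|v|. \tag{10}$$

By (9) and (10), $\frac1\tau\int_I|q_\mu|^2\le9|\mu|^2$ for every Hermitian $\mu$.

Now fix $\lambda\neq0$. Let $P(t)$ be the orthogonal projector onto $n(t)^\perp$ when $|q_\lambda(t)|\le5|\lambda|$, and let $P(t)=0$ otherwise. By Chebyshev's inequality, $P\ne0$ on at least half of $I$. Define

$$\mathcal X\colon L^2(I,dt/\tau;\mathbb R^m)\to\mathfrak h,\qquad \mathcal Xv=\frac1\tau\int_IX_t(Pv)\,dt,\qquad Z=(\mathcal X\mathcal X^*)^{1/2}.$$

Then $\|Z\|\le3$. Define $\mathcal X_0$ in the same way from $X^0$. By (10), after conjugation by $\bar g(t_0)$,

$$|\mathcal X-\mathcal X_0|\le\sqrt m. \tag{11}$$

The next two lemmas are invariant under this conjugation. We write $\hat P(\nu)=\frac1\tau\int_IPz^\nu$, so that (9) gives

$$\sum_{\nu\in\mathcal N}|\hat P(\nu)|^2\le2m. \tag{12}$$

This bound takes the place of any regularity of $\bar u$.

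**Lemma 5.2** *There is $c_1>0$ with the following property. For every integer $L$, every $N\ge N_0(L)$, and every Hermitian $\mu$ of rank at most $L$ with $\frac12\le\|\mu\|\le1$,*

$$|ZJ_\mu Z|^2\ge c_1N.$$

*Proof.* We have $|ZJ_\mu Z|=|\mathcal X^*J_\mu\mathcal X|$. By (11), replacing $\mathcal X$ with $\mathcal X_0$ changes this by $O(1)$.

Choose a measurable orthonormal basis of the range of $P(t)$. Let $\theta=(t,e)$, where $e$ runs through this basis, and let $d\theta$ be $dt/\tau$ times counting measure. The total mass is at least $1/2$. Put $X_\theta=X_t^0(e)$, and write $\mu=\sum_{a\le L}\mu_a\psi_a\psi_a^*$ with orthonormal $\psi_a$. Then

$$\operatorname{tr}\mu[X_\theta,X_{\theta'}]=\sum_k(f_k-\bar f_k),\qquad f_k=\sum_a\mu_a\overline{(X_\theta\psi_a)_k}\,(X_{\theta'}\psi_a)_k .$$

Taking the squared modulus and integrating in $\theta,\theta'$ gives

$$|\mathcal X_0^*J_\mu\mathcal X_0|^2=2\sum_{a,a'}\mu_a\mu_{a'}\sum_{k,l}\big(|K^{aa'}_{kl}|^2-|S^{aa'}_{kl}|^2\big). \tag{13}$$

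Here, with $\psi=\psi_a$ and $\chi=\psi_{a'}$,

$$K_{kl}=\int(X_\theta\psi)_k\overline{(X_\theta\chi)_l}\,d\theta=\sum_{j\ne k,\ j'\ne l}\psi_j\bar\chi_{j'}\;b_{kj}^T\hat P(\delta_k-\delta_j-\delta_l+\delta_{j'})\,\bar b_{lj'},$$

$$S_{kl}=\int(X_\theta\psi)_k(X_\theta\chi)_l\,d\theta=\sum_{j\ne k,\ j'\ne l}\psi_j\chi_{j'}\;b_{kj}^T\hat P(\delta_k+\delta_l-\delta_j-\delta_{j'})\,b_{lj'}.$$

We claim that

$$\sum_{k\ne l}|K_{kl}|^2+\sum_{k,l}|S_{kl}|^2\le C. \tag{14}$$

Split the sums according to the cancellations in the frequency.

- A frequency without cancellation arises from at most four quadruples $(k,l,j,j')$. Cauchy–Schwarz in $(j,j')$ and (12) bound the contribution of these terms.
- In $K_{kl}$ with $k\ne l$, the only cancellation is $j=j'$. These terms add up to at most $|\hat P(\delta_k-\delta_l)|$.
- In $S_{kl}$, the terms with $j=l$ and $j'\ne k$ add up to at most $|\psi_l|\big(\sum_{j'\ne k}|\hat P(\delta_k-\delta_{j'})|^2\big)^{1/2}$. The case $j'=k$, $j\ne l$ is symmetric.
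- The remaining term of $S_{kl}$ is at most $|\psi_l\chi_k|$.

By (12), the squares of these bounds have bounded sums over $(k,l)$. This proves (14).

The diagonal entries are

$$K_{kk}=\sum_{j,l}b_{kj}^T\Theta_{jl}\bar b_{kl},\qquad\Theta_{jl}=\psi_j\bar\chi_l\hat P(\delta_l-\delta_j).$$

Treating $j=l$ and $j\ne l$ separately, Cauchy–Schwarz and (12) give $\sum_{j,l}|\Theta_{jl}|\le C$. Hence (6) implies, uniformly in $P,\psi,\chi$,

$$\sum_k|K_{kk}|^2=N\,\mathbb E\Big|\sum_{j,l}\xi_j^T\Theta_{jl}\bar\xi_l\Big|^2+O(N^{3/4}).$$

Insert this and (14) into (13), and undo the expansion in $a,a'$. With $Y_{jl}=\overline{(e\cdot\xi_j)}\,(e'\cdot\xi_l)$ we get

$$|\mathcal X_0^*J_\mu\mathcal X_0|^2=2N\iint\mathbb E\Big|\sum_{j,l}\mu_{lj}\,z_j(t)\bar z_l(t')\,Y_{jl}\Big|^2d\theta\,d\theta'+O(L^2N^{3/4}).$$

Invariance under $b\mapsto ib$ gives $\mathbb E\xi_j=0$ and $\mathbb E\xi_j\xi_j^T=0$. So the $Y_{jl}$ are pairwise uncorrelated. Their variances are positive by absolute continuity, and are continuous in the unit vectors $e,e'$. They are therefore bounded below by a constant $c$. The integrand is thus at least $c|\mu|^2\ge c/4$, and the lemma follows. ∎

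**Lemma 5.3** *Assume (A4) and put $\alpha=2/s<1/2$. There is $C_2\ge1$ such that, for every real $p\in[1,N]$, the spectral subspace $G_p\subset\mathfrak h$ on which $Z^2\ge\frac1{16}(p/N)^\alpha$ has codimension at most $C_2pN$.*

*Proof.* Consider the matrices $\mu\in\mathfrak h$ supported on the pairs $j\ne k$ with $\sigma_{jk}^{-s}\le N/p$. By (7), they form a subspace of codimension $O(pN)$. On it,

$$\|\mathcal X_0^*\mu\|^2=\sum\bar\mu_{jk}\mu_{j'k'}\;b_{jk}^T\hat P(\delta_j-\delta_k-\delta_{j'}+\delta_{k'})\,\bar b_{j'k'} .$$

Use the variables $\zeta_{jk}=\sigma_{jk}\mu_{jk}$. The terms with $(j,k)=(j',k')$ add up to at least $\frac12|\zeta|^2$.

The remaining form in $\zeta$ has squared Hilbert–Schmidt norm at most

$$\sum_{\nu\ne0}|\hat P(\nu)|^2\sum\sigma_{jk}^{-2}\sigma_{j'k'}^{-2},$$

where the inner sum runs over the retained quadruples with frequency $\nu$. If $\sum|\nu_j|=4$, there are at most four of these, and each contributes at most $N^{4/s}\le N$. Otherwise $j=j'$ or $k=k'$, with one free index, and the inner sum is $O(N)$ by Cauchy–Schwarz and (7). By (12), the total is $O(N)$.

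So this form has $O(N)$ eigenvalues below $-1/4$. On a subspace of codimension $O(pN)$ we therefore have

$$\|\mathcal X_0^*\mu\|^2\ge\tfrac14|\zeta|^2\ge\tfrac14(p/N)^\alpha|\mu|^2 .$$

By (11), at most $16mN^\alpha$ singular values of $\mathcal X-\mathcal X_0$ exceed $\frac14(p/N)^{\alpha/2}$. Remove the corresponding directions and apply the min–max principle. ∎

## 6 Proofs of the main results

### Proof of Theorem 3.1

Fix $\bar u$ and a Hermitian $\lambda$ that is not a scalar matrix. Adding a scalar to $\lambda$ changes neither $J_\lambda$ nor $q_\lambda$. After a positive rescaling, we may thus assume that zero is a median of its eigenvalues and that $\|J_\lambda\|=1$. Then $\frac12\le\|\lambda\|\le1$.

We regard $Z(t)$ and $G_p(t)$ as functions on $[0,T]$ that are constant on each window. For $w\in L^2([0,T];\mathfrak h)$ put $y_w(t)=\int_0^tZw$.

**Step 1: averaging.** *There is a linear map $w\mapsto v\in\mathcal V$ such that the path $y$ of $v$ satisfies $y(T)=y_w(T)$ and*

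$$\Omega_\lambda(v)\le\mathcal A_\lambda(y_w)+\frac{7|\lambda|}{\rho}\|w\|_2^2. \tag{15}$$

On each window use the polar decomposition $\mathcal X=ZO$, and let $v$ be $O^*$ applied to the mean of $w$. This function lies in the range of $\mathcal X^*$, so it is bounded and $Pv=v$. Moreover $\|v\|_2\le\|w\|_2$, and $y=y_w$ at the ends $t_r$ of the windows.

For any path,

$$\Big|\mathcal A_\lambda(y)-\sum_r\big\langle y(t_{r+1})-y(t_r),J_\lambda y(t_r)\big\rangle\Big|\le\tau\|\dot y\|_2^2. \tag{16}$$

So the areas of $y$ and $y_w$ differ by at most $(N^2+9)\tau\|w\|_2^2$. By (8), this is at most $2|\lambda|\rho^{-1}\|w\|_2^2$. Since $|q_\lambda|\le5|\lambda|$ on the support of $v$, formula (3) gives (15).

**Step 2: states.** Consider $F(v)=\bar g(T)^{-1}g_{u_v}(T)x_0$. Its corank is at most $2N$. By (2), the kernel of $dF(0)$ is given by $y(T)x_0=0$, and on it $d^2F(0)(v,v)=-iQ(v)x_0$.

A nonzero covector of the sphere at $x_0$ has the form $\operatorname{Re}\langle p,\cdot\rangle$. It turns this Hessian into $\Omega_\lambda$, where $\lambda=\frac1{2i}(x_0p^*-px_0^*)$ is nonzero and has rank at most two. After normalization, $|\lambda|\le\sqrt2$.

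Let $E=\operatorname{Im}J_\lambda$, so that $\dim E\le4N$, and let $\Pi_E$ be the orthogonal projector onto $E$. By Lemma 5.2, we may apply Lemma 4.1 to $\Pi_EZ$ with $R=c_1N$ and $a=c_1T/1440$. This gives a space of dimension at least $4N$ on which $\mathcal A_\lambda(y_w)\le-a\|w\|_2^2$.

Imposing $y_w(T)x_0=0$ leaves dimension at least $2N$. For $T\ge C/\rho$, inequality (15) gives $\Omega_\lambda(v)<0$ for every nonzero $w$ in this space. In particular $w\mapsto v$ is injective there. The open mapping theorem now applies.

**Step 3: gates.** The image of $v\mapsto y(T)$ contains $G_1(t)$, so its corank is at most $C_2N$. By (15) and the open mapping theorem, it suffices to find a space of dimension at least $C_2N$ on which

$$y_w(T)=0,\qquad \mathcal A_\lambda(y_w)\le-c\,\frac{|\lambda|}{\sqrt N}\,T\,\|w\|_2^2. \tag{17}$$

Imposing the $N^2-1$ endpoint conditions directly would cost too many dimensions, so we distinguish two spectral regimes.

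Order the eigenvalues so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$, and put

$$M=\max_{1\le p\le N/2}p^\alpha|\lambda_p| .$$

Since $\alpha<1/2$, we have $|\lambda|\le CMN^{1/2-\alpha}$. It is therefore enough to prove (17) with $MN^{-\alpha}$ in place of $|\lambda|/\sqrt N$. Fix an integer $L\ge32C_2$. A constant $\eta\in(0,1)$ will be chosen in Case B.

*Case A: $p^\alpha|\lambda_p|\ge\eta M$ for some integer $p\in[L,N/2]$.*

In an eigenbasis of $\lambda$, each pair $\{j,k\}$ of distinct indices defines a $J_\lambda$-invariant plane in $\mathfrak h$, with singular value $|\lambda_j-\lambda_k|$. Let $E$ be the sum of the planes with

$$p/2<j\le p,\qquad k>p/2,\qquad\lambda_j\lambda_k\le0.$$

Since zero is a median, each such $j$ has at least $N/4$ partners $k$. Hence $\dim E\ge pN/8\ge C_2N$. The singular values of $J=\frac{p^\alpha}{3M}J_\lambda$ on $E$ lie in $[\eta/3,1]$.

Let $\Pi(t)$ be the orthogonal projector onto $E\cap G_{p/L}(t)$. By Lemma 5.3, this space has codimension at most $\frac14\dim E$ in $E$. So $\Pi J\Pi$ differs from $J|_E$ by an operator of rank at most $\frac12\dim E$, and

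$$|\Pi J\Pi|^2\ge\eta^2\dim E/18 .$$

Apply Lemma 4.1 to $\Pi$, with $a=\eta^2T/6480$. We obtain a space of functions $w_0$, of dimension at least $\dim E$, whose paths $\int_0^t\Pi w_0$ are closed.

Each such path equals $y_w$ for $w=Z^{-1}\Pi w_0$, the inverse being taken on $G_{p/L}$. Moreover $\|w_0\|_2^2\ge\frac1{16}\big(\frac p{LN}\big)^\alpha\|w\|_2^2$. Thus

$$\mathcal A_\lambda(y_w)\le-3Mp^{-\alpha}a\|w_0\|_2^2\le-cMN^{-\alpha}T\|w\|_2^2 .$$

The first inequality also shows that $w_0\mapsto w$ is injective. This proves (17).

*Case B: there is no such $p$.*

The maximum defining $M$ is then attained at some $p<L$. Hence $M\le L^\alpha$ and $|\lambda_L|<\eta$. Let $\mu$ be obtained from $\lambda$ by replacing $\lambda_j$ with zero for $j>L$. Then $\|J_\mu\|\le1$ and $\|J_\lambda-J_\mu\|\le2\eta$. Put $E=\operatorname{Im}J_\mu$ and $E_0=\ker J_\mu\subset\mathfrak h$, so that $\dim E\le2LN$.

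By Lemma 5.2, we may apply Lemma 4.1 to $\Pi_EZ$ with $R=c_1N$ and

$$a=a_0T,\qquad a_0=\frac{c_1}{120(4L+3C_2)}.$$

This gives a space of dimension at least $3C_2N$ on which

$$y_w(T)\in E_0,\qquad\mathcal A_\mu(y_w)\le-a_0T\|w\|_2^2.$$

We close these paths by a correction with values in $E_0$. Let $\Pi(t)$ be the orthogonal projector of $E_0$ onto $E_0\cap G_1(t)$, and let $\bar\Pi$ be its mean over $[0,T]$. By Lemma 5.3, $\operatorname{tr}(I-\bar\Pi)\le C_2N$. So the spectral subspace on which $\bar\Pi\ge\frac12$ has codimension at most $2C_2N$ in $E_0$. Requiring $y_w(T)$ to lie in it leaves dimension at least $C_2N$.

Define

$$\zeta=T^{-1}\bar\Pi^{-1}y_w(T),\qquad\tilde w=w-Z^{-1}\Pi\zeta .$$

Then $y_{\tilde w}(T)=0$. From $|y_w(T)|\le3\sqrt T\|w\|_2$ we get

$$\|\Pi\zeta\|_2\le6\|w\|_2,\qquad\|\dot y_{\tilde w}\|_2\le9\|w\|_2,\qquad\|\tilde w\|_2^2\le CN^\alpha\|w\|_2^2 .$$

The correction to the path lies in $\ker J_\mu$, so it does not change $\mathcal A_\mu$. Choose $\eta=\min(\frac12,a_0/324)$. Then

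$$\mathcal A_\lambda(y_{\tilde w})\le(-a_0+162\eta)T\|w\|_2^2\le-\tfrac12a_0T\|w\|_2^2\le-cMN^{-\alpha}T\|\tilde w\|_2^2 .$$

Again $w\mapsto\tilde w$ is injective, and (17) follows.

**Step 4: the costs.** By openness, the endpoint of a weak local minimizer is a local minimizer of the cost on the sphere or on $SU(N)$.

A local minimizer of a Hermitian form on the sphere is a lowest eigenvector. This settles $\varphi_{\rm st}$.

A local maximizer of $|\operatorname{tr}W^*g|$ on $SU(N)$ is also one on $U(N)$. After multiplication by a phase, it locally maximizes $\operatorname{Re}\operatorname{tr}W^*g$ on $U(N)$. Varying the eigenvalues of $W^*g$ one at a time shows that they all equal one. So the gate error is zero. ∎

### Proof of Theorem 3.2

Here $X^0_t$ is defined with $t_0=0$.

*Part 1.* For the ball, global minimizers exist by Filippov's theorem, so $T_c\le T_*$. The upper bounds are Theorem 3.1 with $\rho=\varepsilon/2$.

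For the lower bounds, extend $u$ by zero beyond $T$ and put $h=e^{iH_0t}g_u$, so that $\dot h=-iX_t^0(u)h$. On an interval $[t_1,t_2]$ of length $\tau_0=2\pi/\gamma$, inequalities (8) and (9) give

$$|h(t_2)-h(t_1)|\le\Big|\int_{t_1}^{t_2}X^0_t(u)\,dt\Big|+(N\varepsilon\tau_0)^2\le\big(\sqrt2+\tfrac12\big)\varepsilon\tau_0\le2\varepsilon\tau_0 .$$

Hence $|h(T)-I|\le2\varepsilon T+N^{-2}$.

Reaching a state orthogonal to $e^{-iH_0T}x_0$ requires $|h(T)-I|\ge\sqrt2$. Reaching, up to a phase, a gate with $\operatorname{tr}(e^{iH_0T}W)=0$ requires $|h(T)-I|=\sqrt{2N}$. The lower bounds follow.

*Part 2.* By Lemma 5.1, we may relabel the levels so that $\sigma_{21}\ge\beta$. Put

$$x_0=\delta_1,\qquad x_1=e^{-iH_0T}\frac{\delta_1+\delta_2}{\sqrt2},\qquad q=\operatorname{Im}(b_{21}z_2\bar z_1),\qquad n=\frac q{|q|}.$$

Note that $|q(t)|\ge\beta$. Let $U(t)$ be the convex hull of the balls

$$\bar B\big(-2\rho n(t),2\rho\big)\qquad\text{and}\qquad\bar B\big(-\tfrac34\varepsilon n(t),\tfrac14\varepsilon\big).$$

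These sets satisfy (A3). The second ball alone satisfies (A3) with radius $\varepsilon/8$. By Theorem 3.1, the set of states it reaches at time $T\ge8C/\varepsilon$ is open. This set is also compact, so it is the whole sphere. Thus the minimal error is zero, whereas the control $\bar u\equiv0$ has error $1/2$.

In a neighborhood of the origin independent of $t$, the set $U(t)$ coincides with the first ball. There $-q\cdot u\ge\beta|u|^2/(4\rho)$.

Define $\lambda$ by $\operatorname{tr}\lambda Y=\operatorname{Im}Y_{21}$, so that $\|J_\lambda\|=1$. For $g_u(T)=e^{-iH_0T}e^{-i\Phi}$, Taylor's formula gives

$$\varphi_{\rm st}(g_u(T))\ge\tfrac12-\operatorname{tr}\lambda\Phi-2|\Phi|^2 .$$

With $y(t)=\int_0^tX^0(u)$ we have $\operatorname{tr}\lambda y(T)=\int_0^Tq\cdot u$ and

$$\Phi=y(T)+\tfrac12\int_0^Ti[y,\dot y]\,dt+o(\|u\|_2^2)\qquad\text{as }\|u\|_\infty\to0.$$

By (9), $\sum_r|y(t_{r+1})-y(t_r)|\le\sqrt{2T}\|u\|_2$. Together with (8) and (16), this gives $|y(T)|^2\le2T\|u\|_2^2$ and $|\mathcal A_\lambda(y)|\le3T\|u\|_2^2$. Consequently,

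$$\varphi_{\rm st}(g_u(T))-\tfrac12\ge\Big(\frac\beta{4\rho}-6T-o(1)\Big)\|u\|_2^2 .$$

For $T\le\beta/(48\rho)$ the curvature term dominates, as in [9]. The control $\bar u$ is then a strict weak local minimizer, and hence a trap. ∎
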